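\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\I}{\mathcal{I}}
\newcommand{\Aff}{\mathcal{A}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Log-linear models as stratified graphical models under selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stratified graphical models describe a contingency table by pairwise independencies that hold in specified contexts, and some of them are non-hierarchical log-linear models. Here we ask which models arise when a stratified graphical model is observed in a subpopulation, that is, after conditioning on some of its variables. An ordinary graphical model remains graphical under this operation. We show that stratified models instead produce every log-linear model for binary variables that has an integer design matrix and contains the main effects. For two large classes we determine, up to an additive constant, how many binary selection variables are needed in the worst case. Any model specified by a list of interactions of order at most $k$, hierarchical or not, needs at most $\lceil\log_2 k\rceil+3$ of them, whatever the size of the table, and some need at least $\log_2 k-3$. For models given by $p\geq\log_2 d$ indicator functions of $d$ variables the number is $\log_2(p/\log_2 d)+O(1)$. We also characterize the lists of interactions that need no selection, and estimate how many can be reached with a given number of selection variables.
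\end{abstract}

\section{Introduction}

Log-linear models are often judged by whether their restrictions can be read as independence statements. Graphical models can be read in this way, other hierarchical models only in part, and non-hierarchical models have traditionally been regarded as describing something else \citep{Whittaker90,Lauritzen96}. Context-specific independence moves this dividing line. In labeled and stratified graphical models (SGMs) an edge of a graph may be inactive for certain values of the common neighbors of its end nodes \citep{Corander03,Nyman14}.

\citet{Nyman16} removed the earlier limits on how such contexts may overlap and derived the resulting restrictions on the log-linear parameters. They showed by an example that an SGM can be non-hierarchical, and proposed searching for further non-hierarchical restrictions with a similar interpretation. We approach this through a basic question which appears not to have been raised: what does an SGM look like within a subpopulation? For an ordinary graphical model, conditioning on some variables gives the model of the subgraph induced by the others. For an SGM one might likewise expect only the independencies that apply in the selected context. However, overlapping independencies can carry a restriction out of the subpopulation, through the unobserved part of the table, and back again.

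The closest earlier result is due to \citet{Lauritzen99}, who obtained every hierarchical model from a Bayesian network by selection. His construction uses one selection variable for each maximal interaction. For $d$ variables this means $\binom d2$ selection variables for the model of all pairwise interactions, and $\binom{d}{\lfloor d/2\rfloor}$ in the worst case. \citet{Armen18} studied the further restrictions that selection creates in Bayesian networks, and \citet{Alexandr22} considered the restriction of tree-based context-specific models to a context. A universality theorem of a different kind, for the polytopes of three-way tables with many levels and fixed margins, was given by \citet{DeLoera06}.

We prove that the models obtained from SGMs by selection are exactly the log-linear models that contain the main effects and have an integer design matrix. Moreover, very few selection variables are needed. Four suffice for the pairwise interaction model of any graph, and $\lceil\log_2 k\rceil+3$ suffice for an arbitrary list of interactions of order at most $k$. The latter bound is optimal up to an additive constant, and almost every list of interactions among $d$ variables needs $\log_2 d+O(1)$ selection variables. For the relational models of \citet{Klimova12}, which are spanned by arbitrary indicator functions, the worst case is $d-\log_2\log_2 d+O(1)$.

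Section 2 introduces the notation and defines the selection number of a model. Section 3 represents models given by a list of interactions, and Section 4 proves the matching lower bound. In Section 5 we count the models with a given selection number, and Section 6 treats general design matrices. Open problems are collected in the last section, and three auxiliary lemmas are proved in the appendices.

\section{Stratified graphical models and selection}

Throughout, the variables are binary, the distributions are strictly positive, and logarithms are to base two. Let $X=(X_1,\ldots,X_d)$, with $d\geq2$, and let $\Delta=\{1,\ldots,d\}$. An outcome $x\in\{0,1\}^d$ is called a \textit{cell}. We write $\supp(x)=\{i:x_i=1\}$, $|x|$ for the number of ones in $x$, and $\pi(x)\in\{0,1\}$ for the parity of $|x|$. Two cells are \textit{adjacent} if they differ in one coordinate. Every real function on the cells has a unique expansion
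\[
f(x)=\sum_{A\subseteq\supp(x)}\phi_A ,
\]
which for $f=\log P$ is the log-linear parameterization used by \citet{Nyman16}. The functions with $\phi_A=0$ whenever $|A|\geq2$ form the space $\Aff$ of \textit{affine} functions. By a \textit{model} we mean a linear space $V$ of functions with $\Aff\subseteq V$, identified with the set of distributions $P$ for which $\log P\in V$. Thus all our models contain the main effects.

Let $\partial_if(x)$ be the value of $f$ with $x_i$ set to $1$ minus its value with $x_i$ set to $0$. For distinct $i_1,\ldots,i_t\in\supp(x)$,
\begin{equation}\label{eq:diff}
\partial_{i_1}\cdots\partial_{i_t}f(x)=\sum_{\{i_1,\ldots,i_t\}\subseteq B\subseteq\supp(x)}\phi_B .
\end{equation}
A \textit{square} with directions $i$ and $j$ is a set of four cells obtained by fixing all coordinates except $x_i$ and $x_j$. We call $f$ \textit{flat} on the square if $\partial_i\partial_jf=0$ there. For $f=\log P$ this states that $X_i$ and $X_j$ are independent in the context given by the fixed coordinates. By \eqref{eq:diff}, a function is flat on all squares if and only if it is affine.

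A stratified graph consists of a chordal graph on $\Delta$ and, for each edge $\{i,j\}$ with a non-empty set $L$ of common neighbors, a set of outcomes of $X_L$ called the \textit{stratum} of the edge. The corresponding SGM consists of the distributions that are Markov with respect to the graph and satisfy $X_i\perp X_j\mid X_L=x_L$ for every $x_L$ in the stratum of every edge $\{i,j\}$. The following is a restatement of Theorem 1 of \citet{Nyman16}.

\begin{lemma}\label{lem:squares}
The SGMs are exactly the spaces $W(Q)=\{f: f\text{ is flat on every square in }Q\}$, where $Q$ is an arbitrary set of squares.
\end{lemma}
\begin{proof}
For positive distributions, the Markov property is equivalent to flatness on all squares whose directions form a missing edge. In a chordal graph, every other path between the end nodes of an edge $\{i,j\}$ meets $L$. The odds ratio of $X_i$ and $X_j$ given $X_L=x_L$ is therefore unchanged by conditioning also on the remaining variables, so an element of a stratum is again equivalent to flatness on a square. Conversely, in the complete graph every square can be imposed separately as an element of a stratum. If $d=2$, the only square is imposed by deleting the edge.
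\end{proof}

\noindent The contextual Markov networks of \citet{Pensar17}, which allow non-chordal graphs, are also defined by flatness on squares. All results below thus apply to them as well.

\begin{definition}
Selection number. An SGM $W$ for the variables $(X,S)$, where $S=(S_1,\ldots,S_m)$, represents the model $V$ if
\[
V=\{F(\cdot,0):F\in W\},
\]
that is, if the distributions in $V$ are exactly the conditional distributions of $X$ given $S=0$ under $W$. The selection number $\sigma(V)$ is the least $m$ for which $V$ is represented by an SGM, and is infinite if there is no such $m$.
\end{definition}

The cells with a given value of the added coordinates form a \textit{layer}. Relabeling the levels of a variable maps squares to squares, so any layer may be used as the selected one. A representation with $m$ selection variables also gives one with $m+1$, by leaving the new cells unrestricted.

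As an example, consider the complete graph on $X_1,X_2,X_3,S$ with the independencies
\[
X_1\perp S\mid X_2,\,X_3=0,\qquad X_1\perp X_3\mid X_2,\,S=1,\qquad X_2\perp S\mid X_1,\,X_3=1 .
\]
None of them is a statement about the subpopulation $S=0$ alone. With $f=F(\cdot,0)$ and $g=F(\cdot,1)$, they say that $(g-f)(x_1,x_2,0)$ and $g(x_1,x_2,1)-g(x_1,x_2,0)$ depend only on $x_2$, while $(g-f)(x_1,x_2,1)$ depends only on $x_1$. It follows that
\[
f(x_1,x_2,1)-f(x_1,x_2,0)=\alpha(x_1)+\gamma(x_2)
\]
for some functions $\alpha$ and $\gamma$. Conversely, if $f$ has this form then $g=f-x_3\alpha(x_1)$ satisfies all three conditions. The subpopulation therefore follows exactly the model of no three-factor interaction, $\phi_{1,2,3}=0$, which entails no context-specific independence at all.

\section{SGMs and interaction models}

Let $\I$ be a family of subsets of $\Delta$ containing all sets of size at most one. The \textit{interaction model} $V_\I$ is defined by $\phi_A=0$ for all $A\notin\I$. Its \textit{order} is the size of the largest set in $\I$, and it is hierarchical if $\I$ is closed under taking subsets. We first identify the interaction models that are SGMs themselves.

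\begin{theorem}\label{th:zero}
$\sigma(V_\I)=0$ if and only if every $A\notin\I$ contains a pair $\{i,j\}$ such that no $B\in\I$ satisfies $\{i,j\}\subseteq B\subseteq A$.
\end{theorem}
\begin{proof}
By \eqref{eq:diff}, each square corresponds to an interval $\{B:\{i,j\}\subseteq B\subseteq A\}$, and flatness means that the parameters in the interval sum to zero. Let $Q$ be the set of squares whose intervals are disjoint from $\I$. These are the squares on which all of $V_\I$ is flat, so $V_\I$ is an SGM if and only if $V_\I=W(Q)$. If the condition holds and $f\in W(Q)$, induction on $|A|$ gives $\phi_A=0$ for all $A\notin\I$. If the condition fails for some $A\notin\I$, then $A$ lies in none of the intervals of $Q$. The function $\prod_{i\in A}x_i$ then belongs to $W(Q)$ but not to $V_\I$.
\end{proof}

\noindent In particular, a hierarchical model is an SGM only if it is graphical. To represent the other interaction models we use a second kind of restriction. A \textit{tie} requires a function to take the same value at two adjacent cells. One extra variable makes any number of ties available.

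\begin{lemma}\label{lem:ties}
Let $U$ be a space of functions $u(x,z)$ on $\{0,1\}^d\times\{0,1\}^n$ defined by flatness on some squares and by some ties. For any layer $z_0$, the model $\Aff+\{u(\cdot,z_0):u\in U\}$ has selection number at most $n+1$.
\end{lemma}
\begin{proof}
Write $y=(x,z)$ and consider functions $F(y,s)$ with $s\in\{0,1\}$. Impose all squares on which $s=0$, so that $F(\cdot,0)$ is an arbitrary affine function, and put $u=F(\cdot,1)-F(\cdot,0)$. Flatness of $u$ on a square is then flatness of $F$ on the copy of that square at $s=1$. The tie $u(y)=u(y')$ is flatness of $F$ on $\{y,y'\}\times\{0,1\}$. Impose these squares and select $(z,s)=(z_0,1)$.
\end{proof}

The next construction lets the unobserved layers compute the parameters of the observed layer by repeated differencing. This is the idea of the algorithm of \citet{Yates37}. As in the evaluation of low-degree polynomials by \citet{Bouillaguet10}, each cell uses its own sequence of directions, which makes the number of steps independent of $d$.

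\begin{theorem}\label{th:upper}
Every interaction model of order at most $k$, where $k\geq2$, satisfies
\[
\sigma(V_\I)\leq\lceil\log k\rceil+3 .
\]
\end{theorem}
\begin{proof}
We begin by rewriting the restrictions of $V_\I$. For a cell $x$, let $i_1<i_2<\cdots$ be the elements of $\supp(x)$, and for $0\leq t\leq|x|$ put
\[
r_t(x)=\partial_{i_1}\cdots\partial_{i_t}f(x),
\]
so that $r_0=f$. For $1\leq t\leq|x|$, let $x^{(t)}$ be $x$ with its $t$th one replaced by zero. Since $x$ and $x^{(t)}$ have the same first $t-1$ ones,
\begin{equation}\label{eq:rec}
r_t(x)=r_{t-1}(x)-r_{t-1}(x^{(t)}).
\end{equation}
With $t(x)=\min\{|x|,k+1\}$, we claim that $f\in V_\I$ if and only if
\begin{equation}\label{eq:test}
r_{t(x)}(x)=0\quad\text{for all $x$ with }\supp(x)\notin\I .
\end{equation}
Indeed, by \eqref{eq:diff} the left side is $\phi_{\supp(x)}$ plus parameters $\phi_B$ of proper subsets with $|B|>k$, and none of these sets is in $\I$. This gives one implication, and induction on $|x|$ gives the other. In \eqref{eq:test} we have $2\leq t\leq k+1$, where $t=t(x)$. The four cells of the square through $x$ with directions $i_{t-1}$ and $i_t$ have the same first $t-2$ ones, so $r_t(x)=0$ states that $r_{t-2}$ is flat on this square. It is therefore enough to produce layers that hold $r_0,\ldots,r_{k-1}$.

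Let $p_1,\ldots,p_k$ be a path of distinct points in $\{0,1\}^{\lceil\log k\rceil}$, for instance the beginning of a Gray code. In $\{0,1\}^2$ put $w_0=(0,1)$ and $w_1=(1,0)$, and let $v_t=(0,0)$ for even $t$ and $v_t=(1,1)$ for odd $t$. Every $v_t$ is adjacent to both $w_0$ and $w_1$. On functions $u$ on $\{0,1\}^d\times\{0,1\}^2\times\{0,1\}^{\lceil\log k\rceil}$ we impose the following restrictions.
\begin{enumerate}
\item Tie all adjacent cells whose last component is $p_k$. For every $x$ and $1\leq t<k$, tie $(x,w_{1-\pi(x)},p_t)$ to $(x,w_{1-\pi(x)},p_{t+1})$.
\item For $1\leq t<k$ and $|x|\geq t$, impose the square
\[
\{x,x^{(t)}\}\times\{v_{t-1},w_{\pi(x)}\}\times\{p_t\},
\]
and tie $(x,w_{\pi(x)},p_t)$ to $(x,v_t,p_t)$.
\item For $1\leq t<k-1$ and $|x|\geq t$, tie $(x,v_t,p_t)$ to $(x,v_t,p_{t+1})$.
\end{enumerate}
The cells in the first item have a common value $c$. Put $f=u(\cdot,v_0,p_1)-c$. We show that, for $1\leq t<k$,
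\begin{equation}\label{eq:values}
\begin{aligned}
u(x,v_{t-1},p_t)&=c+r_{t-1}(x)&&\text{if }|x|\geq t-1,\\
u(x,w_{\pi(x)},p_t)=u(x,v_t,p_t)&=c+r_t(x)&&\text{if }|x|\geq t.
\end{aligned}
\end{equation}
The first line holds for $t=1$ by the definition of $f$. Suppose it holds for $t$. As $x^{(t)}$ and $x$ have opposite parities, $u(x^{(t)},w_{\pi(x)},p_t)=c$. The second item and \eqref{eq:rec} then give the second line for $t$, and if $t<k-1$ the third item gives the first line for $t+1$.

Conversely, take any $f$ and $c$. Give the cells in the first item the value $c$, use \eqref{eq:values}, and fill the remaining cells arbitrarily. No cell is assigned two values, and all three items hold. So far, therefore, $f$ is unrestricted.

Finally, impose each square required by \eqref{eq:test} in a layer that holds $c+r_{t(x)-2}$. By \eqref{eq:values} such a layer exists. The possible functions $u(\cdot,v_0,p_1)$ now form exactly $V_\I$, and Lemma \ref{lem:ties} applies with $n=2+\lceil\log k\rceil$.
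\end{proof}

\noindent As an example, the Ising model of any graph, with free couplings and fields, has order at most two. It is thus the conditional model of an SGM with four additional variables, however large the graph is.

\section{A lower bound for the selection number}

For a model $V$, let $\lambda_i(V)$ be the codimension in $V$ of the subspace $\{f\in V:x_if\in V\}$. This is the number of independent restrictions that link the half of the table where $x_i=0$ to the half where $x_i=1$. The argument below is a cut-set bound of the kind used for codes on graphs \citep{Forney01}, combined with the fact that a square crosses at most two of these $d$ cuts.

\begin{theorem}\label{th:lower}
Every model satisfies $\sum_{i=1}^d\lambda_i(V)\leq2^{d+\sigma(V)+1}$. For an interaction model the sum equals
\[
\beta(\I)=\big|\{(A,i):A\in\I,\ A\cup\{i\}\notin\I\}\big| .
\]
\end{theorem}
\begin{proof}
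Let $W(Q)$ represent $V$ with $m$ selection variables. After deleting redundant squares, the equations given by $Q$ are linearly independent, so $|Q|\leq2^{d+m}$. If $q_i$ squares of $Q$ have $i$ as a direction, then $\sum_{i=1}^dq_i\leq2|Q|$.

For $F\in W(Q)$, the function $x_iF$ is flat on every square of $Q$ on which $x_i$ is constant. Hence the functions $F\in W(Q)$ with $x_iF\in W(Q)$ form a subspace of codimension at most $q_i$. The map $F\mapsto F(\cdot,0)$ is onto $V$, so the image of this subspace has codimension at most $q_i$ in $V$. Every $f$ in the image satisfies $x_if\in V$. Thus $\lambda_i(V)\leq q_i$, which proves the inequality.

For $i\notin A$, the parameter of $x_if$ at $A$ is zero and its parameter at $A\cup\{i\}$ is $\phi_A+\phi_{A\cup\{i\}}$. For $f\in V_\I$ we therefore have $x_if\in V_\I$ if and only if $\phi_A=0$ for all $A\in\I$ with $A\cup\{i\}\notin\I$. Summing over $i$ gives $\beta(\I)$.
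\end{proof}

From now on let $M=\binom{d}{\lfloor d/2\rfloor}$, and recall that $2^{d-1}/\sqrt d\leq M\leq2^d/\sqrt d$.

\begin{corollary}\label{cor:sharp}
\begin{itemize}
\item[(a)] For $k\geq2$, the largest selection number of an interaction model of order at most $k$, with any number of variables, lies between $\log k-3$ and $\lceil\log k\rceil+3$.
\item[(b)] The proportion of interaction models for $d$ variables that satisfy $\log d-5\leq\sigma(V_\I)\leq\lceil\log d\rceil+3$ tends to one as $d\to\infty$.
\item[(c)] The hierarchical model with all interactions of order at most $d/2$ has selection number at least $\frac12\log d-3$.
\end{itemize}
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem \ref{th:upper}, and Theorem \ref{th:lower} gives $\sigma(V_\I)\geq\log\beta(\I)-d-1$. For (a), take $d=k$ and let $\I$ consist of the empty set and all sets of odd size. Then $\beta(\I)=d2^{d-2}$.

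For (b), include each set of size at least two independently with probability $1/2$. Then $\beta(\I)$ is a sum of $d2^{d-1}$ indicators, each independent of all but at most $2d$ of them. Its mean is at least $(d2^{d-1}-d)/4$ and its variance is at most $d^22^d$. By Chebyshev's inequality, $\beta(\I)\geq d2^{d-4}$ with probability tending to one.

In (c) we have $\beta(\I)=\lceil d/2\rceil M\geq2^{d-2}\sqrt d$.
\end{proof}

\noindent Note that $\beta(\I)$ ignores violations of the hierarchy principle, where $A$ is absent and $A\cup\{i\}$ is present. It counts only steps of the kind that hierarchical models allow.

\section{The number of representable interaction models}

Let $N(d,m)$ be the number of interaction models for $d$ variables with selection number at most $m$. By Theorem \ref{th:lower}, the corresponding families are nearly closed under taking supersets when $m$ is small. The following estimate is in the tradition of the enumeration of monotone Boolean functions by \citet{Kleitman69} and of intersection-closed families by \citet{Alekseev89}, see also \citet{Pippenger99}. We need a version that assumes only a bound on $\beta(\I)$, and prove it in Appendix A.

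\begin{lemma}\label{lem:count}
For every $\eta>0$ there is a constant $C$ such that, for $d\geq2$ and $K\geq2^d/d$, the logarithm of the number of families with $\beta(\I)\leq dK$ is at most $(1+\eta)M+CK\log d$.
\end{lemma}

\begin{theorem}\label{th:count}
For every $\eta>0$ there is a constant $C$ such that, for $d\geq10$ and $0\leq m\leq\log d$,
\[
\max\Big\{M,\ \frac{2^{d+m-5}}{d}-d\Big\}\ \leq\ \log N(d,m)\ \leq\ (1+\eta)M+C\,\frac{2^{d+m}\log d}{d}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{th:lower} and Lemma \ref{lem:count} with $K=2^{d+m+1}/d$.

Let $\I$ consist of the sets of size at most one, all sets of size greater than $\lfloor d/2\rfloor$, and an arbitrary collection of sets of size $\lfloor d/2\rfloor$. Each of these $2^M$ families satisfies the condition of Theorem \ref{th:zero}. This gives $\log N(d,m)\geq M$, which settles the lower bound for $m=0$.

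For $m\geq1$ we let some observed variables take over the role of selection variables. Put $n=\lceil\log d\rceil+4-m$ and $d'=d-n\geq2$. Let $V'$ be any interaction model for $d'$ variables. By Theorem \ref{th:upper} it is represented by an SGM $W'$ with $n+m-1$ selection variables. Write its cells as $(x',y,z)$, with $y\in\{0,1\}^n$ and $z\in\{0,1\}^{m-1}$. For functions $F(x',y,z,s)$, where $s\in\{0,1\}$, require that
\begin{enumerate}
\item $F(\cdot,\cdot,\cdot,1)\in W'$;
\item $F(x',y,0,0)$ is a function of $x'$ plus an affine function of $y$;
\item $F(x',0,0,1)-F(x',0,0,0)$ does not depend on $x'$.
\end{enumerate}
The second condition is flatness on the squares at $(z,s)=0$ with at least one direction in $y$. The third is flatness on the squares at $(y,z)=0$ whose directions are $s$ and a coordinate of $x'$. We have thus defined an SGM. Selecting $(z,s)=0$ gives the interaction model for $(x',y)$ that consists of $V'$ and the main effects of $y$. Hence $\log N(d,m)\geq2^{d'}-d'-1\geq2^{d+m-5}/d-d$.
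\end{proof}

For $m=0$ the theorem shows that $2^{(1+o(1))M}$ interaction models are SGMs. The number of hierarchical models has the same form \citep{Kleitman69}, although the two classes share only the $2^{\binom d2}$ graphical models. The estimate $\log N(d,m)=(1+o(1))M$ remains true as long as $2^m=o(\sqrt d/\log d)$. More generally, for fixed $0\leq\alpha\leq1$,
\[
\log N(d,\lfloor\alpha\log d\rfloor)=2^d\,d^{\,\max\{\alpha,1/2\}-1+o(1)} .
\]
On this scale the class starts to grow only when half of the selection variables needed for universality have been added.

\section{Models with a general design matrix}

Many log-linear models are not given by a list of interactions. Examples are models that equate parameters, the context-specific interaction models of \citet{Hojsgaard04}, and relational models. Two lemmas, both proved in Appendix B, allow us to treat them. The first concerns sums of models.

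\begin{lemma}\label{lem:sum}
$\sigma(V_1+\cdots+V_q)\leq\max_l\sigma(V_l)+\lceil\log q\rceil+2$.
\end{lemma}

The second shows that four selection variables can supply about $\log d$ arbitrary indicator functions at once. It adapts the table look-up method of \citet{Arlazarov70}, with the table distributed over the cells by means of a Hamming code.

\begin{lemma}\label{lem:table}
Let $b\geq1$ and $d\geq2^{b+1}$, and let $a:\{0,1\}^d\to\{0,1\}^b$ be arbitrary. Let $\sim$ be an equivalence relation on $\{0,1\}^b$, and let $T$ be the space of real affine functions on $\{0,1\}^b$ that are constant on its classes. Then the model $\Aff+\{\tau\circ a:\tau\in T\}$ has selection number at most four.
\end{lemma}

\begin{theorem}\label{th:universal}
A model has a finite selection number if and only if it is spanned by integer-valued functions.
\end{theorem}
\begin{proof}
An SGM is the solution space of linear equations with integer coefficients. It is therefore spanned by integer-valued functions, and so is its restriction to a layer.

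For the converse, by Lemma \ref{lem:sum} it suffices to treat $V=\Aff+\mathbb{R}g$ with $g$ integer-valued. After adding a constant, $0\leq g\leq b$ for some integer $b\geq1$. Add coordinates $y$ until there are at least $2^{b+1}$ in total, and let $a(x,y)\in\{0,1\}^b$ be any vector with $g(x)$ ones. Call two vectors equivalent if they have equally many ones. Then $T$ is spanned by the constant function and the number of ones. Lemma \ref{lem:table} represents the model spanned by $g$ and the affine functions of $(x,y)$. Selecting also $y=0$ gives $V$.
\end{proof}

For design matrices of zeros and ones, the two lemmas give the optimal number of selection variables up to an additive constant. The lower bound is a counting argument in the manner of \citet{Shannon49}.

\begin{theorem}\label{th:indicators}
Let $d\geq4$ and $1\leq p\leq2^d$. Let $\sigma(d,p)$ be the largest selection number of a model spanned by $\Aff$ and $p$ indicator functions on $\{0,1\}^d$. Then
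\[
\log\frac{p}{\log d}-6\ \leq\ \sigma(d,p)\ \leq\ \max\Big\{0,\log\frac{p}{\log d}\Big\}+9 .
\]
\end{theorem}
\begin{proof}
Put $b=\lfloor\log d\rfloor-1$, so that $b\geq(\log d)/3$. Divide the indicators into $q=\lceil p/b\rceil$ groups of size $b$, adding zero functions if necessary. By Lemma \ref{lem:table}, with equality as the relation $\sim$, each group together with $\Aff$ spans a model with selection number at most four. Lemma \ref{lem:sum} gives $\sigma(d,p)\leq6+\max\{0,\lceil\log(p/b)\rceil\}$, which implies the upper bound.

For the lower bound, put $p'=\lceil p/4\rceil\leq2^{d-2}$ and fix distinct cells $y_1,\ldots,y_{p'}$, each with at least two ones. Consider indicators $a_1,\ldots,a_{p'}$ that vanish on all cells with at most one one, and for which $a_l(y_t)=1$ exactly when $l=t$. In the model spanned by these and $\Aff$, the only function with the values prescribed for $a_l$ is $a_l$ itself. Different choices thus give different models. Each $a_l$ is arbitrary on $2^d-d-1-p'\geq2^{d-2}$ cells, so there are at least $2^{p2^d/16}$ such models.

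With $m=\sigma(d,p)$ and $D=d+m$, they are represented by distinct SGMs for $D$ variables. Each such SGM is defined by at most $2^D$ squares, chosen from fewer than $D^22^D/8$. Their number is therefore at most $(eD^2/8)^{2^D}\leq D^{2^{D+1}}$, and we obtain
\[
2^{m+1}\log(d+m)\geq p/16 .
\]
If $m\leq d$, then $\log(d+m)\leq2\log d$ and the bound follows. If $m>d$, it holds because $p\leq2^d$.
\end{proof}

\noindent Taking $p=2^d$ shows that the worst case among relational models containing the main effects is $d-\log\log d+O(1)$.

\section{Discussion}

Once selection is allowed, every non-hierarchical interaction model is an exact consequence of pairwise context-specific independencies, and the table has to be enlarged only by a factor proportional to the order of the model. This has two sides. It supplies an independence interpretation for restrictions that seemed to have none. It also shows that assuming an SGM for a population says very little about the form of the model within a selected sample, unless the overlap of the strata is limited. Our representations use few variables but many strata, and we do not claim that they are plausible mechanisms for any particular data.

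Positivity is essential. Since the main effects of the selection variables are free, the unobserved part of the population can be made arbitrarily small without weakening the restrictions it transmits. If it is allowed to have probability zero, those restrictions disappear.

Some questions remain open. For hierarchical models, our results place the largest selection number between $\frac12\log d-3$ and $\lceil\log d\rceil+3$, and we have not determined the leading constant. Above the threshold at $\frac12\log d$, the two bounds of Theorem \ref{th:count} differ by a factor of order $\log d$. It would also be interesting to know the corresponding results for variables with more than two levels, where a single context-specific independence imposes several equations at once.

\appendix

\section*{Appendix A}
Proof of Lemma \ref{lem:count}.

\medskip\noindent
We describe each family in stages and count the possible descriptions. As in the container method of enumeration, a small sample is used to predict most of the family. Fix $0<\epsilon\leq1/100$. We may assume that $d$ is large in terms of $\epsilon$ and $\eta$, since bounded $d$ can be absorbed into $C$.

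For $i\notin A$, call $A$ a lower neighbor of $A\cup\{i\}$, and $A\cup\{i\}$ an upper neighbor of $A$. The pair is an \textit{exit} if only the smaller set is in $\I$, and an \textit{entry} if only the larger one is. There are $\beta(\I)\leq dK$ exits. The number of entries minus the number of exits is
\[
\sum_{A\in\I}(2|A|-d)\leq\sum_{|A|>d/2}(2|A|-d)=\lceil d/2\rceil M .
\]
Hence there are at most $Zd/2$ entries, where $Z=(1+1/d)M+2K$. We will also use the following consequence of the usual bound on sums of binomial coefficients. For $s\geq2^d/d$, there are at most $(2ed)^s$ ways to choose at most $s$ subsets of $\Delta$ and state which of them are in $\I$.

\textit{The sample.} Let $n^-(A)$ be the number of lower neighbors of $A$ in $\I$, and $n^+(A)$ the number of upper neighbors outside $\I$. Form a random family $\mathcal R$ by including each set independently with probability $\rho=d^{-2/3}$. Estimate $n^\pm(A)$ by counting only the neighbors in $\mathcal R$ and dividing by $\rho$. By Bernstein's inequality, each estimate has an error exceeding $\epsilon d$ with probability at most $2\exp(-\epsilon^2d^{1/3}/3)$. By Markov's inequality we can choose $\mathcal R$ so that $|\mathcal R|\leq3\rho2^d$ and at most $2^d/d$ sets have such an error. Recording $\mathcal R$ and $\mathcal R\cap\I$ takes $O(2^dd^{-2/3}\log d)=o(M)$ bits and determines all the estimates.

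\textit{The exceptions.} Predict $A\in\I$ if the estimate of $n^-(A)$ exceeds $2\epsilon d$. Otherwise predict $A\notin\I$ if the estimate of $n^+(A)$ exceeds $2\epsilon d$. In the remaining case make no prediction. A wrongly predicted set whose errors are at most $\epsilon d$ belongs to more than $\epsilon d$ exits, so there are at most $2K/\epsilon$ such sets. Let $\mathcal E$ consist of these sets, the sets with a larger error, and the sets with $||A|-d/2|>\epsilon d$. By Hoeffding's inequality the last group has at most $2^d/d$ members, so $|\mathcal E|\leq(2+2/\epsilon)K$. Recording $\mathcal E$ and $\mathcal E\cap\I$ takes $O(\epsilon^{-1}K\log d)$ bits.

\textit{The remaining sets.} Membership in $\I$ is now known outside the family $\mathcal U$ of sets that have no prediction and are not in $\mathcal E$. Every $A\in\mathcal U$ has $n^-(A),n^+(A)\leq3\epsilon d$, and has at least $(1/2-\epsilon)d$ lower and at least $(1/2-\epsilon)d$ upper neighbors. Whether or not $A\in\I$, it therefore belongs to at least $(1/2-4\epsilon)d$ entries. An entry contains two sets, so $|\mathcal U|\leq Z/(1/2-4\epsilon)\leq3Z$.

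Let $\mathcal U_1$ consist of the members of $\mathcal U$ with more than $\sqrt\epsilon\,d$ upper neighbors in $\mathcal U$, and let $\mathcal U_2=\mathcal U\setminus\mathcal U_1$. Both families are determined by what has been recorded. Each member of $\mathcal U$ has at most $3\epsilon d$ lower neighbors in $\I$, and so $|\mathcal U_1\cap\I|\leq3\sqrt\epsilon\,|\mathcal U|$. Thus $\mathcal U_1\cap\I$ can be recorded with $3ZH(3\sqrt\epsilon)$ bits, where $H$ is the binary entropy function.

At most $\sqrt\epsilon\,d\,|\mathcal U_2|$ entries have both of their sets in $\mathcal U_2$. Counting the entries that meet $\mathcal U_2$ gives
\[
(1/2-4\epsilon-\sqrt\epsilon)\,d\,|\mathcal U_2|\leq Zd/2 .
\]
We record $\mathcal U_2\cap\I$ with one bit for each member of $\mathcal U_2$. The logarithm of the number of descriptions is altogether at most
\[
o(M)+O(\epsilon^{-1}K\log d)+\Big(3H(3\sqrt\epsilon)+\frac1{1-8\epsilon-2\sqrt\epsilon}\Big)Z .
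\]
The coefficient of $Z$ tends to one as $\epsilon\to0$. Choosing $\epsilon$ so that it is less than $1+\eta/2$ completes the proof. \qed

\section*{Appendix B}
Proof of Lemma \ref{lem:sum}.

\medskip\noindent
We may assume that $m=\max_l\sigma(V_l)$ is finite. Let $W_l$ represent $V_l$ with selection coordinates $z\in\{0,1\}^m$, and let $p_1,\ldots,p_{2q}$ be a path of distinct points in $\{0,1\}^{\lceil\log q\rceil+1}$. For a function $F(x,z,s,p)$, where $s\in\{0,1\}$, write $g_t=F(\cdot,0,0,p_t)$ and $h_t=F(\cdot,0,1,p_t)$. Require that $h_1$ is affine and that, for $l=1,\ldots,q$,
\begin{enumerate}
\item $F(\cdot,\cdot,0,p_{2l})\in W_l$ and $g_{2l-1}$ is affine;
\item $h_{2l}-h_{2l-1}=g_{2l}-g_{2l-1}$;
\item $h_{2l+1}-h_{2l}$ is constant, if $l<q$.
\end{enumerate}
All of these are flatness conditions. In the second, the directions are $s$ and a step of the path. In the third, they are a coordinate of $x$ and a step of the path. They imply that $h_{2q}$ differs from $\sum_lg_{2l}$ by an affine function, so $h_{2q}\in V_1+\cdots+V_q$.

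Conversely, given $f_l\in V_l$, choose $F(\cdot,\cdot,0,p_{2l})\in W_l$ with $g_{2l}=f_l$. Put $g_{2l-1}=0$, $h_{2l-1}=\sum_{j<l}f_j$ and $h_{2l}=\sum_{j\leq l}f_j$, and fill the remaining cells arbitrarily. All conditions hold. Selecting the layer $(0,1,p_{2q})$ thus represents the sum with $m+\lceil\log q\rceil+2$ variables. \qed

\bigskip\noindent
Proof of Lemma \ref{lem:table}.

\medskip\noindent
Choose disjoint sets $I,J\subseteq\Delta$ of size $2^b$. Label the elements $i$ of each set by vectors $\kappa_i\in\{0,1\}^b$, using every vector once in $I$ and once in $J$. With addition modulo two, put
\[
\chi(x)=\sum_{i\in I}x_i\kappa_i,\qquad\chi'(x)=\sum_{j\in J}x_j\kappa_j .
\]
Every cell $x$ has an adjacent cell $x^*$ with $\chi(x^*)=a(x)$, obtained by changing the coordinate in $I$ labeled $\chi(x)+a(x)$. We apply Lemma \ref{lem:ties} with $n=3$, using the layers $000$, $001$, $110$, $w_0=010$ and $w_1=100$.

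First, in layer $000$ tie all adjacent cells that differ in a coordinate outside $I$, and in layer $001$ all adjacent cells that differ in a coordinate outside $J$. Then $u(x,000)$ depends only on $x_I$ and $u(x,001)$ only on $x_J$. Tie $(x,000)$ to $(x,001)$ whenever $\chi(x)\sim\chi'(x)$. Since $x_I$ and $x_J$ vary independently and both $\chi$ and $\chi'$ are onto, these ties hold if and only if
\[
u(x,000)=\tau(\chi(x)),\qquad u(x,001)=\tau(\chi'(x))
\]
for a function $\tau$ that is constant on the classes of $\sim$.

Second, consider the cells of layer $000$ at which $x$ vanishes outside the $b$ coordinates of $I$ labeled by unit vectors. On these cells $\chi(x)$ simply lists those $b$ coordinates. Impose all squares among them. This is equivalent to $\tau$ being affine, so $\tau$ now ranges over $T$.

Third, for every $x$ tie $(x,w_{1-\pi(x)})$ to $(x,000)$, and tie $(x,w_{\pi(x)})$ both to $(x^*,w_{\pi(x)})$ and to $(x,110)$. As $\pi(x^*)=1-\pi(x)$, these ties are equivalent to
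\[
u(x,w_{1-\pi(x)})=\tau(\chi(x)),\qquad u(x,w_{\pi(x)})=u(x,110)=\tau(\chi(x^*))=\tau(a(x)).
\]
Each cell of the three new layers is assigned exactly one value, so $\tau$ is not restricted further. The possible functions $u(\cdot,110)$ are precisely $\tau\circ a$ with $\tau\in T$, and Lemma \ref{lem:ties} gives the result. \qed

\end{document}
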